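# When Does a Doubly Robust Estimator of Network Causal Effects Exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

Double machine learning for direct and peer effects starts from fits of two regressions, $\mathbb E[T\mid X]$ and $\mathbb E[Y\mid X]$. We ask whether any estimator is consistent whenever one of these fits is correct. Without interference, none is. With a nonzero peer effect, the neighbors of a unit carry repeated measurements of its treatment residual, and either fit alone supports root-$n$ estimation of both effects. The difficulty is then to decide which fit to trust, and for binary treatments we determine the cost of that decision. On networks of bounded degree, no doubly robust estimator exists. On regular graphs without short cycles, with working propensity $1/2$, we compute the limiting minimax error exactly from a zero of a Krawtchouk polynomial. Doubly robust estimators do exist on sparse Erdős–Rényi and scale-free graphs. The minimax rates there are $\log\log n/\log n$, with an explicit constant, and $1/\log n$.

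**Keywords:** Causal Inference · Double Robustness · Network Interference · Minimax Estimation

## 1 Introduction

We study the estimation of a direct effect $\theta$ and a peer effect $\alpha$ from one observational network. Khatami, Parikh, Chen, Roy and Salimi (2024) fit the propensity score $m=\mathbb E[T\mid X]$ and the outcome regression $\ell=\mathbb E[Y\mid X]$ by graph machine learning. They then apply least squares to

$$Y-\ell=(\theta I+\alpha\mathcal A)(T-m)+\epsilon^Y, \tag{1}$$

where $\mathcal A$ is the adjacency matrix. They use a *focal set* of units with disjoint neighborhoods, and describe the result as doubly robust: consistent if either fit is correct.

Their limit theorem assumes more than this, and a wrong propensity attenuates their estimator even when $\ell$ is known (Example 3.1). For independent units, a lower bound of Jin, Mackey and Syrgkanis (2025) shows that no estimator avoids this attenuation. Is double robustness also out of reach on a network?

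Equation (1) suggests that it may not be. The unobserved residual $T_j-m_j$ enters the outcome of every neighbor of $j$, each time with independent noise. A focal set keeps at most one of these measurements. We determine what can be done with all of them.

**Contributions.**

1. We give an estimator that is root-$n$ consistent when only $\ell$ is correct. If the fits have known error bounds $\delta_m$ and $\delta_\ell$, the error $n^{-1/2}+\delta_m\delta_\ell$ is attainable. The additional term $\delta_m^2$, which is unavoidable for independent units, disappears.
2. If it is not known which fit is correct, every estimator on every graph has worst-case error at least $c/h$. Here $h$ is the largest $k$ such that at least $2^k$ units have at least $k$ neighbors. A new specification test attains the corresponding bound in which only neighbors of bounded degree are counted.
3. We find sharp constants. Suppose true propensities lie in $[\omega,1-\omega]$ and the working propensity is $1/2$. We compute the limiting minimax relative error for each degree on regular graphs without short cycles. On sparse Erdős–Rényi graphs, this error is asymptotic to
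$$\Big(\tfrac12-\sqrt{\omega(1-\omega)}\Big)\frac{\log\log n}{\log n}.$$

Section 2 reviews earlier work, and Section 3 sets up the problem. Sections 4 and 5 give the estimator and its theory. Section 6 evaluates the bounds on standard networks, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Works

**Double robustness in partially linear models.** Least squares on (1) is the network form of the partialling-out estimator of Robinson (1988) and Chernozhukov et al. (2018). A doubly robust score is available when the outcome fit targets the structural term $\ell-\theta m$ (Robins, Mark and Newey, 1992; Robins and Rotnitzky, 2001). That term cannot be recovered from $\ell$ without $m$, so this score does not answer our question. Dukes, Vansteelandt and Whitney (2021) study doubly robust inference with specially implemented learners.

**Black-box lower bounds.** Following Balakrishnan, Kennedy and Wasserman (2023), we treat the fits as given. The closest result is Theorem 3.1 of Jin, Mackey and Syrgkanis (2025). For independent units, binary treatment and the same pair $(m,\ell)$, it gives a lower bound of order $n^{-1/2}+\delta_m\delta_\ell+\delta_m^2$, which partialling out attains. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) obtain finer rates by separating the approximation and stochastic errors of the learners. These results concern independent units and learners for the structural term.

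**Networks.** The doubly robust estimators of Ogburn et al. (2024), Leung and Loupos (2022) and Chen et al. (2024) use an outcome regression that also conditions on treatment and exposure. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theory for network experiments, where the assignment law is known. We know of no earlier treatment of double robustness with respect to $(m,\ell)$ under interference.

**Ideas we borrow.** Forward and reverse regression go back to Frisch (1934). Open triads and covariance restrictions were used to identify social effects by Bramoullé, Djebbari and Fortin (2009) and Graham (2008). Zhou et al. (2024) use conditionally independent outcomes to handle confounding. Our lower bounds use moment matching, as in Cai and Low (2011) and Jin, Mackey and Syrgkanis (2025). The Stein identity for the binomial law and its link to Krawtchouk polynomials appear in Diaconis and Zabell (1991). The extreme zeros of these polynomials and their role in moment problems are classical in coding theory (McEliece et al., 1977; Levenshtein, 1995).

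## 3 Double Robustness and Networks

### 3.1 Formal Setup and Assumptions

Let $\mathcal G$ be a simple undirected graph on $\{1,\dots,n\}$ with at least one edge. Unit $i$ has neighborhood $\mathbb N_i$, closed neighborhood $\bar{\mathbb N}_i=\mathbb N_i\cup\{i\}$ and degree $d_i$.

We condition on the covariates and on fits $\hat m,\hat\ell$ obtained from separate data. Thus $m,\ell,\hat m,\hat\ell$ are fixed vectors in $\mathbb R^n$, and no smoothness is assumed. Write

$$\zeta=(\theta,\alpha),\qquad \mathcal B=\theta I+\alpha\mathcal A,\qquad R=Y-\hat\ell,\qquad V=T-\hat m .$$

**Assumptions:** Fix constants $0<\underline\alpha\le\omega<1/2$, $0<\gamma\le 1/2-\omega$ and $L\ge1$.

- **A.1 Positivity.** The $T_j$ are independent Bernoulli variables with means $m_j\in[\omega,1-\omega]$. The fit satisfies $\hat m_j\in[\omega+\gamma,1-\omega-\gamma]$.
- **A.2 Exogeneity and local interference.** Given $T$, the $Y_i$ are independent, the law of $Y_i$ depends only on the treatments in $\bar{\mathbb N}_i$, and $\mathbb E[Y\mid T]=\ell+\mathcal B(T-m)$.
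- **A.3 Outcome scale.** $|R_i|\le L(1+d_i)$.
- **A.4 Nonzero peer effect.** $|\theta|\le1$ and $\underline\alpha\le|\alpha|\le1$.

We read the independence assumption of Khatami et al. as joint independence. Apart from its mean, the error law may depend on the treatments, as it does for binary outcomes. The factor $1+d_i$ in A.3 allows for the range of $(\mathcal BT)_i$.

Let $\mathcal P$ be the set of these laws. Let $\mathcal P_m\subset\mathcal P$ consist of those with $m=\hat m$, and $\mathcal P_\ell\subset\mathcal P$ of those with $\ell=\hat\ell$.

**Estimand and risk:** The target is $\zeta$. We measure the cost of double robustness by the minimax relative error

$$\mathfrak R(\mathcal G)=\inf_{\hat\zeta}\ \sup_{P\in\mathcal P_m\cup\mathcal P_\ell}\mathbb E_P\frac{\|\hat\zeta-\zeta\|}{\|\zeta\|}.$$

A *doubly robust estimator exists* along a sequence of graphs if $\mathfrak R(\mathcal G_n)\to0$. As in Robins and Ritov (1997), consistency is uniform over the misspecified nuisance.

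**Example 3.1.** On a $d$-regular graph, let $\hat\ell=\ell$ and $\hat m\equiv1/2$. Let the $m_j$ be independent and uniform on $\{\omega,1-\omega\}$. The regressors $(V_i,(\mathcal AV)_i)$ have second-moment matrix $\frac14\operatorname{diag}(1,d)$. Their cross moments with $R_i$ are $\omega(1-\omega)(\theta,d\alpha)$. So least squares on (1), with or without a focal set, converges to $4\omega(1-\omega)\zeta$.

### 3.2 Network Quantities

Fix an integer $D\ge2$. Let $\mathbb W$ be the set of ordered pairs $(i,i')$ at distance two such that all units within distance two of $i$ or $i'$ have degree at most $D$. Our upper bounds assume

$$|\mathbb W|\ge n/D. \tag{W}$$

This condition does not restrict the maximum degree. Define also

$$h=\max\{k:\text{at least }2^k\text{ units have at least }k\text{ neighbors}\},$$
$$h_D=\max\{k:\text{at least }2^k\text{ units have at least }k\text{ neighbors of degree at most }D\}.$$

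Then $h_D\le h\le\min(\max_i d_i,\log_2n)$. Constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\underline\alpha,\omega,\gamma,L,D$.

## 4 Method

We construct one estimator for each fit, and then a test that chooses between them.

**Forward and reverse estimators.** Let $\operatorname{avg}$ denote the average over $(i,i')\in\mathbb W$, and let $j$ run over $\mathbb N_i\cap\mathbb N_{i'}$. Define

$$F_0=\operatorname{avg}\sum_jV_j^2,\quad F_1=\operatorname{avg}\sum_jR_iV_j,\quad F_2=\operatorname{avg}R_iR_{i'},\quad F_\theta=\operatorname{avg}\sum_jR_jV_j .$$

Put $v=\operatorname{avg}\sum_jm_j(1-m_j)$. If either fit is correct, then $\mathbb EF_1=\alpha v$ and $\mathbb EF_\theta=\theta v$. If $\hat m$ is correct, then $\mathbb EF_0=v$. If $\hat\ell$ is correct, then $\mathbb EF_2=\alpha^2v$. We therefore set

$$\hat\alpha_m=\frac{F_1}{F_0},\qquad\hat\alpha_\ell=\frac{F_2}{F_1},\qquad\hat\rho=\frac{F_\theta}{F_1}.$$

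The first two ratios are clipped to $[-1,1]$ and the third to $[-1/\underline\alpha,1/\underline\alpha]$. A ratio with zero denominator is set to zero. The forward and reverse estimators are

$$\hat\zeta_m=\hat\alpha_m(\hat\rho,1),\qquad\hat\zeta_\ell=\hat\alpha_\ell(\hat\rho,1).$$

The reverse estimator uses one neighbor's outcome residual as an instrument for $T_j$ in another neighbor's equation.

**A test of the propensity fit.**

**Definition 4.1.** An *$(M,k)$-system* is a set $\mathbb H$ of $M$ units together with, for each $j\in\mathbb H$, a set $\mathbb L_j\subseteq\mathbb N_j$ of $k\ge1$ units of degree at most $D$. It is *focal* if the sets $\bar{\mathbb N}_i\setminus\{j\}$, for $j\in\mathbb H$ and $i\in\mathbb L_j$, are disjoint from one another and from $\mathbb H$.

For $0\le t\le k$ and $a\in[-1,1]$, let

$$\psi_{j,t}(a)=V_j\sum_{\substack{I\subseteq\mathbb L_j\\|I|=t}}\ \prod_{i\in I}(R_i-aV_j),\qquad S_t(a)=\frac1M\sum_{j\in\mathbb H}\psi_{j,t}(a).$$

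At $a=\alpha$, the conditional mean of each factor $R_i-aV_j$ does not involve $T_j$. If $\hat m$ is correct, $S_t(\alpha)$ therefore has mean zero, whatever $\hat\ell$ is. The test *accepts* if

$$\max_{0\le t\le k}|S_t(\hat\alpha_m)|\le M^{-1/4}.$$

**The combined estimator.** We report $\hat\zeta_m$ if the test accepts and $\hat\zeta_\ell$ if it rejects.

## 5 Theory

Our first result concerns an analyst who knows which fit is better.

**Theorem 5.1.** Assume (W). Let $P\in\mathcal P$ satisfy $n^{-1/2}\|m-\hat m\|\le\delta_m$ and $n^{-1/2}\|\ell-\hat\ell\|\le\delta_\ell$. Then

$$\begin{aligned}
\mathbb E|\hat\rho-\theta/\alpha|&\le C(n^{-1/2}+\delta_m\delta_\ell),\\
\mathbb E\|\hat\zeta_m-\zeta\|&\le C(n^{-1/2}+\delta_m\delta_\ell+\delta_m^2),\\
\mathbb E\|\hat\zeta_\ell-\zeta\|&\le C(n^{-1/2}+\delta_m\delta_\ell+\delta_\ell^2).
\end{aligned}$$

In particular, relying on the fit with the smaller error bound gives error at most $C(n^{-1/2}+\delta_m\delta_\ell)$.

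So the ratio $\theta/\alpha$ has a doubly robust root-$n$ estimator. On $\mathcal P_m\cup\mathcal P_\ell$, one of the two candidates is always within $O_P(n^{-1/2})$ of $\zeta$. The next theorem gives the cost of reporting a single estimate.

**Theorem 5.2.**

(a) On every graph, $\mathfrak R(\mathcal G)\ge c/h$.

(b) Assume (W) and use any $(M,k)$-system. For each $P\in\mathcal P$, the following hold outside an event of probability at most $C^kM^{-1/4}$:

- if $P\in\mathcal P_m$, the test accepts;
- if the test accepts, then $|\hat\alpha_m-\alpha|\le C/k$.

Consequently $\mathfrak R(\mathcal G)\le C/h_D$.

When $C^kM^{-1/4}\to0$, the combined estimator thus has error $O_P(n^{-1/2})$ on $\mathcal P_m$. It also has this error on $\mathcal P_\ell$ whenever the bias of $\hat\alpha_m$ exceeds a large multiple of $1/k$. The slow rate comes from propensity errors that cause only a small bias.

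The lower bound has a simple source. Suppose a propensity is the average of $N$ coin flips, and the treatment is one of those flips. The effects are then attenuated by the factor $1-1/N$, and the data cannot reveal it. Positivity rules out this binomial law. However, a unit of degree $d$ reveals only about $d$ moments of its propensity, and positivity may not rule out those moments. This moment problem can be solved exactly.

Put $\beta_t(s)=ts\,(1-(t-1)s)$. For $s\ge0$ with $(r-1)s\le1$, let $J_r(s)$ be the symmetric tridiagonal matrix of order $r+1$ with zero diagonal and off-diagonal entries $\sqrt{\beta_1(s)},\dots,\sqrt{\beta_r(s)}$. Let $\lambda_r(s)$ be its largest eigenvalue. This is the largest zero of a rescaled Krawtchouk polynomial of degree $r+1$ with parameter $N=1/s$. For $0<x<1$ and $r=\lceil k/2\rceil$, define

$$s_k(x)=\max\{s\in[0,1/r]:\lambda_r(s)\le x\},\qquad\kappa_k(x)=\frac{s_k(x)}{2-s_k(x)}.$$

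**Theorem 5.3.** Let $\hat m\equiv1/2$ and $b=1-2\omega$.

(a) If $\mathcal G$ has maximum degree at most $k$, then $\mathfrak R(\mathcal G)\ge\kappa_k(b)>0$.

(b) If $\mathcal G$ satisfies (W) and has a focal $(M,k)$-system, then for every $x\in(b,1)$,
$$\mathfrak R(\mathcal G)\le\kappa_k(x)+C^kM^{-1/4},$$
where $C$ may also depend on $x$.

(c) For fixed $k$, $\kappa_k(x)\to\kappa_k(b)$ as $x\downarrow b$. For fixed $x$, $k\,\kappa_k(x)\to\frac12(1-\sqrt{1-x^2})$ as $k\to\infty$.

The positive results fail without a peer effect, and they fail for Gaussian treatments.

**Proposition 5.4.** The following hold on every graph.

(a) If $\hat m\equiv1/2$ and A.4 is replaced by $\alpha=0$, $\underline\alpha\le|\theta|\le1$, the minimax relative error is at least $b^2/(2-b^2)$.

(b) If A.1 and A.3 are replaced by independent Gaussian treatments with an unknown common variance in $[1/2,1]$ and standard Gaussian outcome errors, it is at least $1/3$.

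## 6 Results for Standard Networks

**Corollary 6.1.** In (a) and (b), let $\hat m\equiv1/2$.

(a) *Regular graphs.* Fix $d\ge2$. Let $\mathcal G_n$ be $d$-regular, and suppose the fraction of units on no cycle of length three or four is bounded away from zero. Then
$$\mathfrak R(\mathcal G_n)\to\kappa_d(1-2\omega).$$

(b) *Erdős–Rényi graphs.* Let edges be independent with probability $\lambda/n$, for fixed $\lambda>0$. Then, in probability,
$$\frac{\log n}{\log\log n}\,\mathfrak R(\mathcal G_n)\to\tfrac12-\sqrt{\omega(1-\omega)}.$$

(c) *Scale-free graphs.* Let edges be independent with probabilities $\lambda w_iw_j/n$, where $w_i=(n/i)^{1/\nu}$ and $\nu>2$. Then $\mathfrak R(\mathcal G_n)\asymp1/\log n$ with probability tending to one. The constants may depend on $\lambda$ and $\nu$.

The table evaluates part (a) at $\omega=0.1$. For comparison, least squares in Example 3.1 has limiting relative error $0.64$ at every degree.

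| Degree $d$ | 2 | 3, 4 | 5, 6 | 7, 8 |
|---|---|---|---|---|
| Largest undetectable attenuation $s_d$ | 0.640 | 0.258 | 0.148 | 0.100 |
| Limiting minimax error $\kappa_d$ | 0.471 | 0.148 | 0.080 | 0.053 |

A regular graph and an Erdős–Rényi graph with the same average degree give opposite answers to the question in our title. In the second graph, a vanishing fraction of unusually well-connected units is enough to test the propensity fit.

## 7 Conclusions and Broader Impacts

Interference makes the outcome regression sufficient for estimating both effects. Choosing between that regression and the propensity score requires units of growing degree, and the uniform rate is never better than $1/\log n$. An analyst who trusts one fit but does not know which can still report the ratio $\hat\rho$ and both candidates, one of which is root-$n$ accurate.

The analysis has several limits. The bounds in Theorem 5.2 need not match when high-degree units are linked mainly to each other. The exact constants are proved only for $\hat m\equiv1/2$. We do not analyze cross-fitting within the same network, and the method relies on independent outcome errors. Finally, the constants in the test are conservative, and we have not studied its performance at realistic sample sizes.

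## A Proof of Theorem 5.1

Put $u=m-\hat m$, $w=\ell-\hat\ell$ and $v_j=m_j(1-m_j)$. By A.1 and A.2, for $i\ne i'$,

$$\mathbb EV_j^2=v_j+u_j^2,\qquad\mathbb ER_iV_j=\mathcal B_{ij}v_j+w_iu_j,\qquad\mathbb ER_iR_{i'}=\sum_j\mathcal B_{ij}\mathcal B_{i'j}v_j+w_iw_{i'}.$$

If $i$ and $i'$ are not adjacent, the last sum is $\alpha^2\sum_{j\in\mathbb N_i\cap\mathbb N_{i'}}v_j$.

By the definition of $\mathbb W$, every summand of the four statistics is bounded by $C$, and every unit appears in at most $C$ summands. Two summands are independent unless the radius-two neighborhoods of their pairs meet. All units in these neighborhoods have degree at most $D$, so each summand is correlated with at most $C$ others. By (W), each statistic has variance at most $C/n$. Bounding the biases by Cauchy–Schwarz gives

$$\begin{aligned}
\mathbb E|F_0-v|&\le C(n^{-1/2}+\delta_m^2),\\
\mathbb E|F_2-\alpha^2v|&\le C(n^{-1/2}+\delta_\ell^2),\\
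\mathbb E|F_1-\alpha v|+\mathbb E|F_\theta-\theta v|&\le C(n^{-1/2}+\delta_m\delta_\ell).
\end{aligned}$$

Suppose $|y_0|\ge c$ and $x_0/y_0$ lies in the clipping interval. Then the clipped value of $x/y$ is within $C(|x-x_0|+|y-y_0|)$ of $x_0/y_0$, as one sees by treating $|y-y_0|\le c/2$ and $|y-y_0|>c/2$ separately. Since $v\ge\omega/2$ and $|\alpha|\ge\underline\alpha$, this applies to all three ratios. The ratios are bounded, so the bounds pass to their products. ∎

## B Proofs of Theorem 5.2(a) and Proposition 5.4

**Lemma B.1.** Let $0<s<1$, and let $\zeta$ and $(1-s)\zeta$ both be permitted effects. Let $k_j$ be the number of nonzero entries in column $j$ of $\mathcal B$. Suppose there are laws $\mu_j$ on $[0,1]$ such that, for $m_j\sim\mu_j$ and $T_j\mid m_j\sim\operatorname{Bernoulli}(m_j)$,

$$\mathbb E\big[(T_j-\hat m_j)f(m_j-sT_j)\big]=0\quad\text{for every polynomial }f\text{ of degree at most }k_j. \tag{2}$$

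Put $\pi=\sum_j\mu_j([\omega,1-\omega]^c)$. Then $\mathfrak R(\mathcal G)\ge(1-\pi)s/(2-s)$.

*Proof.* Put $L_i=L(1+d_i)$. We construct two laws for a pair of vectors $(T,z)$. Under both, given $(T,z)$, the residuals $R_i\in\{-L_i,L_i\}$ are independent with mean vector $\mathcal B((1-s)T-z)$.

*First law.* Draw the pairs $(m_j,T_j)$ independently as above, and set $z=m-sT$. The mean of $R$ is then $\mathcal B(T-m)$. For each fixed $m\in[\omega,1-\omega]^n$, we obtain a law in $\mathcal P_\ell$ with effect $\zeta$.

*Second law.* Draw $T_j\sim\operatorname{Bernoulli}(\hat m_j)$, and draw $z_j$ from the conditional law of $m_j$ given $T_j=0$ in the first construction. Take all these variables independent. For each fixed $z$, we obtain a law in $\mathcal P_m$ with effect $(1-s)\zeta$ and $\ell=\hat\ell+\mathcal B((1-s)\hat m-z)$.

In both cases $|(1-s)T_j-z_j|\le1$, so the required means lie in $[-L_i,L_i]$.

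Taking $f=1$ in (2) shows that $T$ has the same distribution under both laws. The other instances of (2) show that, under the first law, the moments of $z_j$ up to order $k_j$ are the same given $T_j=1$ as given $T_j=0$. They therefore agree with those under the second law. Now

$$\Pr(R=r\mid T,z)=\prod_i\frac12\Big(1+\frac{r_i\,[\mathcal B((1-s)T-z)]_i}{L_i^2}\Big)$$

has degree at most $k_j$ in $z_j$, and the $z_j$ are independent given $T$. So $(T,Y)$ has the same distribution under both laws.

Conditioning the first law on $m\in[\omega,1-\omega]^n$ changes it by at most $\pi$ in total variation. For the resulting two mixtures, the triangle inequality gives

$$\mathbb E_1\|\hat\zeta-\zeta\|+\mathbb E_2\|\hat\zeta-(1-s)\zeta\|\ge(1-\pi)s\|\zeta\|.$$

The left side is at most $(2-s)\|\zeta\|$ times the worst-case relative error of $\hat\zeta$. ∎

**Proof of Theorem 5.2(a).** Take $\zeta=(1,1)$, $q=h+2$, $N=\lceil4q/\gamma^2\rceil$ and $s=1/N$. Fix $j$ and write $p=\hat m_j$.

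Let $m_j$ be the average of $N$ independent $\operatorname{Bernoulli}(p)$ variables, and let $T_j$ be the first of them. By exchangeability, $T_j\mid m_j\sim\operatorname{Bernoulli}(m_j)$. Also, $m_j-T_j/N$ is independent of $T_j$. So the law of $\operatorname{Bin}(N,p)/N$ satisfies (2) for every $f$.

If $d_j>h$, use this law as $\mu_j$. There are fewer than $2^{h+1}$ such units. By Hoeffding's inequality, their total contribution to $\pi$ is at most $2^{h+2}e^{-2N\gamma^2}\le2^qe^{-8q}<1/2$.

If $d_j\le h$, condition (2) involves only moments of order at most $d_j+2\le q$. Use the $q$-point Gauss quadrature rule of $\operatorname{Bin}(N,p)/N$ as $\mu_j$. It preserves moments up to order $2q-1$. Its nodes are the eigenvalues of the Jacobi matrix of the Krawtchouk recurrence. That matrix has diagonal entries $p+t(1-2p)/N$ for $0\le t<q$, and off-diagonal entries $\sqrt{p(1-p)t(N-t+1)}/N$ for $1\le t<q$. By Gershgorin's theorem, the nodes are within $q/N+\sqrt{q/N}\le\gamma$ of $p$. These units contribute nothing to $\pi$.

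Lemma B.1 gives $\mathfrak R(\mathcal G)\ge1/(4N)\ge c/h$. Since $\zeta=(1,1)$, the same argument bounds the errors for $\theta$ and $\alpha$ separately. ∎

**Proof of Proposition 5.4.** (a) Take $\zeta=(1,0)$, so that $k_j=1$. Let $\mu_j$ be uniform on $\{\omega,1-\omega\}$. Then $\mathbb E[T_j-\frac12]=0$ and $\mathbb E[(T_j-\frac12)(m_j-sT_j)]=(b^2-s)/4$. Apply Lemma B.1 with $s=b^2$.

(b) By translation, take $\hat m=\hat\ell=0$. Draw $m\sim N(0,I/2)$ and $T\mid m\sim N(m,I/2)$, and put $Y=\mathcal B(T-m)+\epsilon^Y$ with $\zeta=(1,1)$. This is a mixture of laws with correct $\hat\ell$. The vector $z=m-T/2$ is independent of $T\sim N(0,I)$, and $Y=\frac12\mathcal BT-\mathcal Bz+\epsilon^Y$. So it is also a mixture of laws with correct $\hat m$ and effect $\zeta/2$. The last step of Lemma B.1 applies with $s=1/2$ and $\pi=0$. ∎

## C Proof of Theorem 5.2(b)

Put $K=L(1+D)+2$. Every factor $R_i-aV_j$ in $\psi_{j,t}(a)$ has absolute value at most $K-1$. As a polynomial in $a$, $\psi_{j,t}$ has coefficients bounded by $(2K)^k$. We may assume $2M^{-1/4}<(2K)^{-k}$, since otherwise the probability bound is trivial for large $C$.

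**Step 1: concentration.** Let $\bar S_t(a)=M^{-1}\sum_j\mathbb E[\psi_{j,t}(a)\mid T_{-j}]$. Fix $t$ and a power of $a$. Let $\xi_j$ be its coefficient in $\psi_{j,t}-\mathbb E[\psi_{j,t}\mid T_{-j}]$.

For $l\in\mathbb H$, put $\mathbb U_l=\bigcup_{i\in\mathbb L_l}\bar{\mathbb N}_i$. This set contains $l$ and has at most $k(D+1)$ elements. Suppose $j\notin\mathbb U_l$. Then $\mathbb L_j\cap\mathbb L_l=\emptyset$, so $\xi_j$ and $\xi_l$ are independent given $T$. Moreover, $\mathbb E[\xi_l\mid T]$ does not depend on $T_j$, while $\mathbb E[\xi_j\mid T_{-j}]=0$. Hence $\mathbb E\xi_j\xi_l=0$.

At most $Mk(D+1)$ pairs $(j,l)$ remain, so $\mathbb E(M^{-1}\sum_j\xi_j)^2\le C^k/M$. Summing over $t$ and the powers of $a$ gives

$$\mathbb E\max_t\sup_{|a|\le1}|S_t(a)-\bar S_t(a)|\le C^kM^{-1/2}. \tag{3}$$

**Step 2: a correct propensity is accepted.** For $i\in\mathbb L_j$, A.2 gives

$$\mathbb E[R_i-aV_j\mid T]=x_i+(\alpha-a)T_j,$$

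where $x_i$ does not depend on $T_j$ and $|x_i|\le K-1$. By conditional independence, $\mathbb E[\psi_{j,t}(a)\mid T]$ is obtained by substituting these means for the factors. On $\mathcal P_m$ we have $\mathbb EV_j=0$, and hence $\bar S_t(\alpha)=0$.

The function $S_t$ is $C^k$-Lipschitz on $[-1,1]$. Theorem 5.1, (3) and $M\le n$ give $\mathbb E\max_t|S_t(\hat\alpha_m)|\le C^kM^{-1/2}$. By Markov's inequality, the rejection probability is at most $C^kM^{-1/4}$.

**Step 3: a distant value is rejected.** Let $P\in\mathcal P$ and $|a-\alpha|\ge4K/(\omega^2k)$. Put $\sigma=\operatorname{sign}(\alpha-a)$ and $z_i=K+\sigma x_i\in[1,2K]$. With products over $i\in\mathbb L_j$,

$$\begin{aligned}
\sum_{t=0}^k\sigma^tK^{k-t}\,\mathbb E[\psi_{j,t}(a)\mid T_{-j}]
&=m_j(1-\hat m_j)\prod_i(z_i+|\alpha-a|)-(1-m_j)\hat m_j\prod_iz_i\\
&\ge\Big[\omega^2\Big(1+\frac{|\alpha-a|}{2K}\Big)^k-1\Big]\prod_iz_i\ \ge\ 1 .
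\end{aligned}$$

The last step is Bernoulli's inequality. Averaging over $j$ gives $\max_t|\bar S_t(a)|\ge(2K)^{-k}>2M^{-1/4}$.

By (3), the uniform deviation of $S_t$ from $\bar S_t$ is at most $M^{-1/4}$ outside an event of probability $C^kM^{-1/4}$. Off this event, acceptance forces $|\hat\alpha_m-\alpha|<4K/(\omega^2k)$.

**Step 4: risk.** The loss of the combined estimator is bounded. On $\mathcal P_m$, use Step 2 and the bound for $\hat\zeta_m$. On $\mathcal P_\ell$, use the bound for $\hat\zeta_\ell$ after rejection, and Step 3 with the bound for $\hat\rho$ after acceptance. This gives

$$\mathfrak R(\mathcal G)\le C/k+C^kM^{-1/4}.$$

Take $M=2^{h_D}$ and $k=\lfloor ch_D\rfloor$, with $c\le1$ so small that $C^kM^{-1/4}\le2^{-h_D/8}$. If $k=0$, then $h_D$ is bounded and the claim is trivial. ∎

## D Proof of Theorem 5.3

### D.1 The Moment Problem

Write $\tau=2T_j-1$ and $y=2m_j-1$. For a polynomial $f$, define

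$$\Gamma_sf(y)=\mathbb E[\tau f(y-s\tau)\mid y]=\frac{1+y}2f(y-s)-\frac{1-y}2f(y+s).$$

When $\hat m_j=1/2$, condition (2) says that $\Gamma_sf(y)$ has mean zero whenever $\deg f\le k_j$.

The polynomial $\Gamma_sy^t$ is monic of degree $t+1$, with coefficients polynomial in $s$. Hence there is a unique linear functional $\Lambda_s$ on polynomials with $\Lambda_s1=1$ and $\Lambda_s\Gamma_s=0$. Its moments are polynomials in $s$.

Define $P_0=1$, $P_1=y$ and $P_{t+1}=yP_t-\beta_tP_{t-1}$, where $\beta_t=\beta_t(s)$. Then $P_{r+1}$ is the characteristic polynomial of $J_r(s)$, and

$$\Lambda_s(P_tP_u)=\mathbf 1\{t=u\}\,\beta_1\cdots\beta_t,\qquad P_t(1)=\prod_{i=0}^{t-1}(1-is). \tag{4}$$

The second identity follows by induction. For the first, take $s=1/N$ with an integer $N\ge\max(t,u,1)$. By Appendix B, $\Lambda_s$ is then expectation under the average of $N$ fair signs, and the identity is the orthogonality of Krawtchouk polynomials. Both sides are polynomials in $s$, so it holds for all $s$.

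For $s\le1/r$, interlacing and row sums give $\sqrt s\le\lambda_r(s)\le2\sqrt{rs}$. Therefore

$$\frac{x^2}{4r}\le s_k(x)\le x^2,\qquad r=\lceil k/2\rceil. \tag{5}$$

**Lemma D.1.** Let $0<b<x<1$ and $k\ge1$.

(i) At $s=s_k(b)$, there is a probability measure $\mu$ on $[-b,b]$ with $\int\Gamma_sy^t\,d\mu=0$ for $0\le t\le k$.

(ii) There is $C=C(b,x)$ with the following property. If $\mu$ is a probability measure on $[-b,b]$, $s\in\mathbb R$, and
$$\max_{0\le t\le k}\Big|\int\Gamma_sy^t\,d\mu\Big|\le\varepsilon\le C^{-k},$$
then $-\varepsilon\le s\le s_k(x)$.

*Proof.* (i) Index $J=J_r(s)$ by $0,\dots,r$, and let $\mu$ be its spectral measure at the basis vector $\mathbf e_0$. The spectrum is symmetric, so $\mu$ is supported on $[-b,b]$.

The recurrence gives $P_t(J)\mathbf e_0=\sqrt{\beta_1\cdots\beta_t}\,\mathbf e_t$ for $t\le r$, and $P_{r+1}(J)=0$. By (4), $\mu$ and $\Lambda_s$ agree on $P_tP_u$ for $t\le r+1$ and $u\le r$. These products span the polynomials of degree at most $2r+1$. Since $2r+1\ge k+1$, the claim follows.

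(ii) Since $\Gamma_sy=y^2-s$, we have $-\varepsilon\le s\le b^2+\varepsilon<1$. Suppose that $s>s_k(x)$. We construct a polynomial on which $\mu$ and $\Lambda_s$ must both differ and nearly agree.

*Choice of degree.* If $s\le1/r$, put $q=r$. Then $\lambda_q(s)>x$ by the definition of $s_k(x)$. Otherwise put $q=\lceil1/s\rceil\le r$. Then $P_{q+1}(1)\le0$ by (4), so $\lambda_q(s)\ge1>x$. In both cases $(q-1)s<1$ and $2q\le k+1$.

*A separating polynomial.* Split a top eigenvector of $J_q(s)$ into its even-indexed and odd-indexed parts. The matrix sends each part to $\lambda_q(s)$ times the other. By symmetry of the matrix, the two parts have equal norms. Normalize the part that vanishes at index $q$ to a unit vector $(c_t)$, and put

$$g=\sum_{t<q}\frac{c_tP_t}{\sqrt{\beta_1\cdots\beta_t}},\qquad Q=(y^2-b^2)g^2 .$$

By (4) and the recurrence, $\Lambda_s(g^2)=1$ and $\Lambda_s(y^2g^2)=\|J_q(s)c\|^2=\lambda_q(s)^2$. Also $\deg Q\le2q$, and $Q\le0$ on $[-b,b]$. Hence

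$$\Lambda_sQ-\int Q\,d\mu\ge x^2-b^2. \tag{6}$$

*Size of its coefficients.* Let $|f|_1$ be the sum of the absolute values of the coefficients of $f$. This norm is submultiplicative. For $1\le t<q$ we have $ts<1$, so $\beta_t\le1$ and $|P_t|_1\le2^t$. Moreover,

$$\beta_1\cdots\beta_t=t!\,s^t\prod_{i<t}(1-is)\ge\frac{(t!)^2s^t}{t^t}\ge(ts)^te^{-2t}\ge e^{-1/s-2t}.$$

The last step uses $u\log u\ge-1$ at $u=ts$. By (5), $1/s\le4r/x^2$. Therefore $|Q|_1\le C_1^k$ for a constant $C_1=C_1(x)$.

*Closeness of moments.* Put $\Delta_t=|\int y^td\mu-\Lambda_sy^t|$, so that $\Delta_0=0$. For $t\le2q-1$ we have $t\le k$ and $ts\le3$. Thus $|\Gamma_sy^t|_1\le2(1+s)^t\le2e^3<41$. Since $\Gamma_sy^t$ is monic and is annihilated by $\Lambda_s$,

$$\Delta_{t+1}\le\varepsilon+41\max_{u\le t}\Delta_u .$$

It follows that $\Delta_t\le42^t\varepsilon$ for $t\le2q$. The left side of (6) is then at most $C_1^k42^{k+1}\varepsilon$. This contradicts (6) when $C$ is large. ∎

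### D.2 Proof of Part (a)

Apply Lemma B.1 with $\zeta=(0,1)$ and $s=s_k(b)$. Here $k_j=d_j\le k$. Let $\mu_j$ be the law of $(1+y)/2$ under the measure of Lemma D.1(i), so that $\pi=0$. By (5), $s>0$ and $1-s\ge4\omega(1-\omega)\ge\underline\alpha$. Thus $(1-s)\zeta$ satisfies A.4. ∎

*Remark.* This bound also holds for i.i.d. uniform covariates on $[0,1]$ and $\hat\ell\equiv0$. In the two constructions of Lemma B.1, take $m_j=\phi(X_j)$ and $z_j=\phi(X_j)$ respectively, where $\phi$ is a step function with independent values on equal cells. As the cells shrink, the probability that two covariates share a cell tends to zero. In both constructions the confounding term is $-\theta\phi(X_i)-\alpha\sum_{j\in\mathbb N_i}\phi(X_j)$, a single round of sum aggregation.

### D.3 Proof of Part (b)

Put $s^*=s_k(x)$. Report $\frac2{2-s^*}\hat\zeta_m$ if the test accepts, and $\hat\zeta_\ell$ otherwise. The loss is bounded, so we may assume $M^{-1/4}\le C_0^{-k}$ for any chosen constant $C_0$.

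On $\mathcal P_m$, the test accepts with probability at least $1-C^kM^{-1/4}$. Since $\frac2{2-s^*}-1=\kappa_k(x)$, Theorem 5.1 gives the claimed bound.

Now let $P\in\mathcal P_\ell$. The system is focal, so the $\psi_{j,t}$ are independent over $j$. Thus (3) also holds with $\mathbb ES_t(a)$ in place of $\bar S_t(a)$.

Given $T_j$, the residuals $R_i$ for $i\in\mathbb L_j$ are independent, each with mean $\alpha(T_j-m_j)$. Put $\tau_j=2T_j-1$, $y_j=2m_j-1$ and $s=1-a/\alpha$. Then

$$\mathbb E[R_i-aV_j\mid T_j]=-\frac\alpha2(y_j-s\tau_j).$$

Let $\mu$ be the empirical law of $(y_j)_{j\in\mathbb H}$. It is supported on $[-b,b]$, and

$$\mathbb ES_t(a)=\frac12\binom kt\Big(-\frac\alpha2\Big)^t\int\Gamma_sy^t\,d\mu .$$

Outside an event of probability $C^kM^{-1/4}$, acceptance therefore implies the hypothesis of Lemma D.1(ii), with

$$s=1-\hat\alpha_m/\alpha,\qquad\varepsilon=4(2/\underline\alpha)^kM^{-1/4}.$$

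The lemma gives $-\varepsilon\le s\le s^*$, and so

$$\Big|\frac2{2-s^*}\frac{\hat\alpha_m}\alpha-1\Big|=\frac{|s^*-2s|}{2-s^*}\le\kappa_k(x)+2\varepsilon .$$

After acceptance, the relative error is thus at most $\kappa_k(x)+2\varepsilon+C|\hat\rho-\theta/\alpha|$. After rejection, it is at most $C\|\hat\zeta_\ell-\zeta\|$. Theorem 5.1 with $\delta_\ell=0$ completes the proof. ∎

### D.4 Proof of Part (c)

The function $s_k(x)$ is nondecreasing in $x$. Its limit as $x\downarrow b$ satisfies $\lambda_r(s)\le b$ by continuity of $\lambda_r$. That limit therefore equals $s_k(b)$.

Next let $r\to\infty$ with $s\le1/r$ and $rs\to u\in[0,1]$. Since $\beta_t=ts(1-ts)+O(1/r)$ uniformly in $t\le r$,

$$\lambda_r(s)\to2\max_{0\le z\le u}\sqrt{z(1-z)}.$$

Row sums give the upper bound. For the lower bound, use a unit vector that is constant on $\lfloor\sqrt r\rfloor$ consecutive indices on which $ts$ approaches the maximizer.

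The limit increases strictly on $[0,1/2]$ and equals one on $[1/2,1]$. Hence $r\,s_k(x)$ converges to the root in $(0,1/2)$ of $2\sqrt{u(1-u)}=x$, which is $\frac12(1-\sqrt{1-x^2})$. Finally, $k\,\kappa_k(x)\sim r\,s_k(x)$. ∎

## E Proof of Corollary 6.1

(a) Among the units on no cycle of length three or four, a greedy choice finds at least $cn$ at mutual distance five or more. With $\mathbb L_j=\mathbb N_j$, they form a focal system with $k=d$. Each also supplies a pair at distance two, so (W) holds for a large constant $D$. Apply Theorem 5.3, letting $n\to\infty$ and then $x\downarrow b$.

For (b) and (c), let $Z_k$ count the connected components that are stars with $k$ leaves, where $2\le k=O(\log n)$. In (c), count only stars whose center has weight in $[2k,4k]$ and whose leaves have weight at most $2$.

Two distinct stars can both be components only if they are disjoint. In that case, their joint probability is $1+O(k^2/n)$ times the product of their probabilities. By Chebyshev's inequality, $Z_k/\mathbb EZ_k\to1$ in probability whenever $\mathbb EZ_k\to\infty$. The stars form a focal $(Z_k,k)$-system. The estimates below give $\mathbb EZ_2\ge cn$, so (W) holds with probability tending to one for a large constant $D$.

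(b) Here $\mathbb EZ_k=ne^{O(k)}/k!$. Fix $\eta\in(0,1)$ and take $k=\lfloor(1-\eta)\log n/\log\log n\rfloor$. Then $Z_k=n^{\eta+o(1)}$ with probability tending to one, while $C^k=n^{o(1)}$. So the remainder in Theorem 5.3(b) is $o(1/k)$.

For the lower bound, the probability that some degree is at least $t$ is at most $n\lambda^t/t!$. The maximum degree is therefore at most $(1+\eta)\log n/\log\log n$ with probability tending to one. Apply Theorem 5.3(a) and (c), and let $\eta\downarrow0$ and $x\downarrow b$. The limit is

$$\tfrac12\big(1-\sqrt{1-b^2}\big)=\tfrac12-\sqrt{\omega(1-\omega)}.$$

(c) For large $n$, there are at least $cnk^{-\nu}$ possible centers and at least $n/2$ possible leaves. Also $\sum_iw_i\le2n$, and all edge probabilities are at most $1/2$. Thus

$$\mathbb EZ_k\ge cnk^{-\nu}\Big(\frac n{2k}\Big)^k\Big(\frac{\lambda k}n\Big)^ke^{-Ck}\ge ne^{-C'k}.$$

Take $k=\lfloor c'\log n\rfloor$ with $c'$ small. Then $Z_k\ge2^k$ with probability tending to one, so $k\le h_D\le h\le\log_2n$. Theorem 5.2 gives the result. ∎
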